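\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{center}
{\bf\LARGE Acceleration Without Curvature\\[4pt] in Private and Robust Estimation}\\
\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Iterative methods for private or robust convex optimization estimate one average per round, usually a gradient. On a high-dimensional cube, gradient methods cannot improve on the Frank-Wolfe rate $1/T$ by more than logarithmic factors. We show that this barrier disappears when a different statistic is averaged. Suppose the constraint set lies in the unit ball of a norm, and that ball is a polytope with $m$ facets. We give a $T$-round method with optimization error $O(\log^2(mT)/T^2)$ for convex losses that are smooth in the norm, and $O(\log(m)/T)$ for convex Lipschitz losses. Each observation contributes a slope and a metric, found by solving a convex program. Up to further logarithms, the same rates hold for the operator norm and for all $\ell_q$ and Schatten-$q$ norms with $q\ge2$. We need neither a strongly convex set nor a lower bound on the gradient. The method works under local privacy, central privacy or heavy tails, with an additive statistical error that does not grow with $T$. We also prove lower bounds for all $T$-round locally private protocols with $n$ users, in dimension at least a polynomial in $T$ and $\log n$. Up to logarithms in $n$ and the dimension, both rates are optimal on the cube, the factor $\log m$ in the Lipschitz rate is necessary for some polytopes, and there is a polytope on which no protocol beats Frank-Wolfe.
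\end{abstract}

\section{Introduction}

A standard way to obtain a private or robust estimator is to run a gradient method and replace each gradient by a private or robust estimate of a mean \cite{TTZ,PSBR}. Every round consumes privacy budget or fresh data, and in the local model of privacy it also requires a new exchange with the users. Marchis and Loh \cite{ML} study how acceleration reduces these costs. Their baseline is the Frank-Wolfe method, which has error $O(1/T)$ after $T$ rounds on every compact convex set. They improve on it when the set is strongly convex and the gradient stays away from zero, and they analyze Nesterov's method in Euclidean space. They ask whether the condition on the gradient can be removed, and what happens in $\ell_q$ norms.

For gradient methods, these questions meet a known obstruction. Let the constraint set be $[-1,1]^p$, and let the objective be convex and $1$-smooth in $\ell_\infty$. Guzm\'an and Nemirovski \cite{GN} prove that a deterministic method making $T\le p$ local queries has worst-case error $\Omega(1/(T\log p))$, even if the answers are exact. In high dimension, randomization and polynomially many queries per round do not remove the obstruction \cite{DG}. Thus Frank-Wolfe is essentially the best gradient method on the cube.

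However, a private or robust mean estimator can be applied to any statistic of an observation. We ask how many rounds are needed when the statistic may be chosen freely. Our results are as follows (see also Table~\ref{tab:main}).

\emph{Acceleration is possible on flat sets.} On a symmetric polytope with $m$ facets, we obtain optimization error $O(\log^2(mT)/T^2)$ for smooth convex losses and $O(\log(m)/T)$ for Lipschitz convex losses (Theorem~\ref{thm:upper}). On the cube the statistic has $2p$ coordinates, twice as many as a gradient. Up to logarithms, the same rates hold for the operator norm and for every $\ell_q$ and Schatten-$q$ norm with $q\ge2$. Corollary~\ref{cor:stat} gives the resulting guarantees under privacy and heavy tails.

\emph{Acceleration is not possible on every set.} Theorem~\ref{thm:lower} gives lower bounds in high dimension for arbitrary locally private protocols. On the cube they match our upper bounds up to logarithms. Over polytopes with $m$ facets, they determine the worst-case Lipschitz rate up to a factor $\log n$. They also exhibit a polytope with exponentially many facets on which the rate $1/T$ of Frank-Wolfe is optimal up to a factor $\log n$, whatever the users report.

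\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Setting} & \textbf{Gradient methods} & \textbf{Theorem~\ref{thm:upper}} & \textbf{Lower bound, Theorem~\ref{thm:lower}}\\ \hline
Cube or operator-norm ball, smooth & $\widetilde\Theta(1/T)$ & $\widetilde O(1/T^2)$ & $\widetilde\Omega(1/T^2)$\\ \hline
Cube or operator-norm ball, Lipschitz & $\Theta(1)$ & $\widetilde O(1/T)$ & $\Omega(1/T)$\\ \hline
$\ell_q$ ball, $2<q<\infty$, smooth & $\widetilde\Theta(1/T^{1+2/q})$ & $\widetilde O(1/T^2)$ & not treated\\ \hline
Worst polytope, $m$ facets, Lipschitz & $\Theta(1)$ & $O(\log(m)/T)$ & $\widetilde\Omega(\min\{1,\log(m)/T\})$\\ \hline
Worst polytope, smooth & $\widetilde\Theta(1/T)$ & no improvement & $\widetilde\Omega(1/T)$\\ \hline
\end{tabular}
\caption{Optimization error after $T$ rounds when the dimension $p$ is large. Tildes hide logarithms of $p$, $T$ and $n$. The gradient bounds are from \cite{NY,GN}; the third row uses Corollary~\ref{cor:lq}.}
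\label{tab:main}
\end{table}

The algorithm is a primal-dual method in which each observation reports a metric along with a slope, and the server regularizes with the average metric. For polytopes we use the regularizer that Sherman \cite{Sherman} introduced for bilinear games between a box and a simplex: a quadratic in the primal variable weighted by the dual variable, plus an entropy. Jambulapati and Tian \cite{JT} simplify Sherman's method and replace the simplex by density matrices, while keeping the box. We show that this idea applies to averages of arbitrary convex losses, with one noisy mean per round and no state kept by the observations. We then obtain the rate $1/T^2$ from a version that adapts to the scale of each observation. For the operator norm, the quadratic fails the inequality that our analysis needs, and we construct a replacement from the zeros of a Chebyshev polynomial (Lemma~\ref{lem:link}). We also use optimistic updates \cite{RS} and the recentering of gradients familiar from variance reduction \cite{JZ}.

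We mention other related work. Smith et al.\ \cite{STU} initiated the study of rounds in locally private convex optimization, and Dagan and Feldman \cite{DF} showed that one round can require exponentially many users. Feldman et al.\ \cite{FGV} implement first-order methods with statistical queries in $\ell_q$ norms, and Gopi et al.\ \cite{GLLST} study general norms under central privacy without restricting rounds. In Euclidean distributed optimization, the rates $1/T^2$ and $1/T$ are known, with lower bounds for restricted classes of algorithms \cite{AS,SBBLM}. On the cube those upper bounds become $p/T^2$ and $\sqrt p/T$. Smoothing each loss \cite{Nes} and then running Frank-Wolfe gives $\sqrt{\log(p)/T}$ for Lipschitz losses. Together with Frank-Wolfe itself, these are the best earlier bounds that we know for general convex losses on the cube. Our lower bound uses the pointer-chasing argument of Nisan and Wigderson \cite{NW}, a problem also used for local privacy in \cite{JMR}, and the odd-even splitting of a chain from \cite{AS}. The new part is the polytope that encodes the pointers.

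The resource we count is rounds of access to the data. We make no claim to reduce running time or calls to a linear optimization oracle; see \cite{Pok} for recent lower bounds on the latter.

\section{Preliminaries}

We write $c,C$ for positive absolute constants, $\lesssim$ for inequality up to such a constant, and $\log_+x=\max\{\log x,0\}$. Matrices carry the trace inner product.

\subsection{Constraint Sets and Losses}

Let $\|\cdot\|$ be a norm on $\R^p$ with dual $\|\cdot\|_*$ and unit ball $\mathbb B$. The constraint set $\cC$ is any nonempty closed convex subset of $\mathbb B$. Other radii are handled by rescaling.

\begin{definition}
The norm is \emph{spectral of size $m$} if $\|\theta\|=\lambda_{\max}(\cA\theta)$ for a linear map $\cA$ into the symmetric $m\times m$ matrices. It is \emph{polyhedral of size $m$} if, in addition, $\cA\theta=\operatorname{diag}(a_1^T\theta,\dots,a_m^T\theta)$.
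\end{definition}

A symmetric polytope with $m$ facets gives a polyhedral norm of size $m$; the cube has $m=2p$. The operator norm on $r\times s$ matrices is spectral of size $r+s$, with $\cA\theta=\left(\begin{smallmatrix}0&\theta\\ \theta^T&0\end{smallmatrix}\right)$. In the polyhedral case, all $m\times m$ matrices below are diagonal. Since a norm is even, $\|\cA\theta\|_{\rm op}=\|\theta\|$. Comparing support functions gives
\begin{equation}\label{eq:dual}
\{y:\|y\|_*\le1\}=\{\cA^*W: W\succeq0,\ \tr W=1\}.
\end{equation}

The risk is $\cR(\theta)=\E_{z\sim P}\,\cL(\theta,z)$, assumed finite, and $\theta_*$ minimizes it over $\cC$. We consider two assumptions.
\begin{itemize}
\item[(L)] Each $\cL(\cdot,z)$ is convex on $\cC$ and has, at every point of $\cC$, a subgradient of dual norm at most $L_z$. Moreover, $\E L_z^2\le L^2$.
\item[(S)] Each $\cL(\cdot,z)$ is convex and differentiable on $\R^p$, with $\|\nabla\cL(\theta,z)-\nabla\cL(\theta',z)\|_*\le\beta_z\|\theta-\theta'\|$ everywhere and $\|\nabla\cL(\theta,z)\|_*\le L_z$ on $\cC$. Moreover, $\E\beta_z^2\le\beta^2$ and $\E L_z^2\le L^2$.
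\end{itemize}
The loss, the constants $L,\beta$ and the positive measurable functions $L_z,\beta_z$ are known. The \emph{bounded case} is $L_z\equiv L$ and $\beta_z\equiv\beta$. We write $\cL^*(y,z)=\sup_{\theta\in\cC}\{\ip y\theta-\cL(\theta,z)\}$.

\subsection{Mean Estimators and Private Protocols}

In each round, the algorithm uses the earlier answers to choose a vector-valued statistic $s(z)$, and receives an estimate $\widehat s$ of $\bar s=\E_{z\sim P}\,s(z)$.

\begin{definition}
The estimates are \emph{$(\sigma,\tau)$-accurate} if, in every round,
\[
\E\big[\|\widehat s-\bar s\|_2^2\mid\text{past}\big]\le\sigma^2\qquad\text{and}\qquad\big\|\E[\widehat s-\bar s\mid\text{past}]\big\|_2\le\tau .
\]
\end{definition}

For lower bounds we use a more general model. In a \emph{$T$-round protocol}, $n$ users hold $z_1,\dots,z_n$. The initial transcript $\cT_0$ consists of public random coins. In round $t$, each user publishes a message, possibly empty. Given the data and $\cT_{t-1}$, the messages are independent, and the law of the $i$th depends only on $z_i$ and $\cT_{t-1}$. Appending them gives $\cT_t$. The output $\widehat\theta\in\cC$ is a function of $\cT_T$.

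A mechanism is $(\epsilon,\delta)$-DP if changing one observation changes the probability of any event from $a$ to at most $e^\epsilon a+\delta$. A protocol is \emph{$\epsilon$-locally private} if $\cT_T$ is $(\epsilon,0)$-DP. It is also \emph{sequentially interactive} if the speakers in round $t$ are determined by $\cT_{t-1}$, and each user speaks at most once, through an $(\epsilon,0)$-DP kernel. A protocol has \emph{information at most $N$} if $I(\cT_T;z_1,\dots,z_n)\le N$ for every finitely supported prior on datasets. By group privacy, $\epsilon$-local privacy implies this with $N=n\epsilon$.

\section{Accelerating Beyond Gradient Methods}

We first describe the statistic and the algorithm. We then state the general upper bound and apply it to private and heavy-tailed estimation.

\subsection{The Algorithm}

A scalar function $h$ acts on a symmetric matrix through its eigenvalues. Write
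\[
B_h(X',X)=h(X')-h(X)-Dh(X)[X'-X]
\]
for its matrix-valued Bregman divergence. We need a function whose divergence controls both the movement of $X$ and the movement of $h(X)$. The following lemma is proved in Appendix~\ref{app:link}.

\begin{lemma}\label{lem:link}
For every integer $T\ge1$, there are a $5$-Lipschitz rational function $h:[-1,1]\to[0,1]$ and a number $4\le\kappa\le C\log(2T)$ such that all symmetric matrices $X,X'$ of operator norm at most $1$, of any size, satisfy
\begin{equation}\label{eq:link}
\big(h(X')-h(X)\big)^2\preceq\kappa B_h(X',X),\qquad (X'-X)^2\preceq\kappa B_h(X',X)+T^{-2}I .
\end{equation}
For diagonal matrices, one may take $h(x)=x^2$ and $\kappa=4$.
\end{lemma}

The square does not work for general matrices. With $U=X'-X$, its divergence is $U^2$, and the first inequality fails on a vector $v$ with $Uv=0$ and $UXv\ne0$.

We use $h(x)=x^2$ for polyhedral norms and the general $h$ for spectral norms. Choose coordinates in which $\|\theta\|\le\|\theta\|_2\le R\|\theta\|$, and write
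\[
\ip W{h(\cA\theta)}=\ip{\Pi W}{\Psi(\theta)} .
\]
Here $\Pi$ is linear, $\|\Pi W\|_2\le\tr W$ for $W\succeq0$, and $\Psi$ is $\Lambda$-Lipschitz on $\mathbb B$ in the Euclidean norms (the Frobenius norm for matrices). Table~\ref{tab:geo} lists our choices. For a general polytope, the coordinates come from John's theorem, so $\|a_j\|_2\le1$. For a spectral norm, we set $\|\theta\|_2=\|\cA\theta\|_F$ and use the fact that a Lipschitz function has the same Lipschitz constant on symmetric matrices in the Frobenius norm.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
\textbf{Norm} & $\Pi W$ & $\Psi(\theta)$ & $R$ & $\Lambda$ & $\nu$ & $\Lambda R\sqrt\nu$\\ \hline
$\ell_\infty$ & $(W_{jj}+W_{p+j,p+j})_{j\le p}$ & $(\theta_j^2)_{j\le p}$ & $\sqrt p$ & $2$ & $2p$ & $O(p)$\\ \hline
Polyhedral & $\sum_jW_{jj}a_ja_j^T$ & $\theta\theta^T$ & $\sqrt p$ & $2\sqrt p$ & $2p^2$ & $O(p^2)$\\ \hline
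Spectral & $W$ & $h(\cA\theta)$ & $\sqrt m$ & $5$ & $2m^2$ & $O(m^{3/2})$\\ \hline
\end{tabular}
\caption{Parameters of the method. The statistic has at most $\nu$ coordinates.}
\label{tab:geo}
\end{table}

Let $D(W\|W')=\tr(W\log W-W\log W'-W+W')$ be the unnormalized relative entropy, and set $\gamma=20\kappa$. Algorithm~\ref{alg} describes one stage of the method.

\begin{algorithm}[ht]
\caption{Averaging Slopes and Metrics}
\label{alg}
\begin{algorithmic}[1]
\Function{Stage}{length $S$, start $\theta_0\in\cC$, offsets $g_z\in\R^p$, caps $K_z>0$, weight $w>0$}
\State $\rho=\Lambda\sigma\sqrt S/R$.
\For{$t=1$ to $S$}
\State $Q_t=\sum_{i=1}^{t-1}\cA\theta_i+\cA\theta_{t-1}-h(\cA\theta_{t-1})$.
\State $W_t(z)=\argmin\limits_{W\succeq0,\ \tr W\le K_z}\big\{t\,\cL^*(g_z+\cA^*W,z)-\ip W{Q_t}+\gamma D(W\|wI)\big\}$.
\State Obtain an estimate $(\widehat y_t,\widehat M_t)$ of the mean of $s_t(z)=\big(g_z+\cA^*W_t(z),\ \Pi W_t(z)\big)$.
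\State Replace $\widehat M_t$ by its Euclidean projection onto the cone $\{\Pi W:W\succeq0\}$.
\State $\theta_t\in\argmin\limits_{\theta\in\cC}\big\{\sum_{i=1}^t\ip{\widehat y_i}\theta+\ip{\widehat M_t}{\Psi(\theta)}+\frac\rho2\|\theta\|_2^2\big\}$.
\EndFor
\State \textbf{return} $\bar\theta=\frac1S\sum_{t=1}^S\theta_t$.
\EndFunction
\end{algorithmic}
\end{algorithm}

Both minimizations are convex; for the second, this follows from $B_h\succeq0$. The matrix $W_t(z)$ depends only on $z$ and public quantities, so every round can use new observations. The full method is as follows.
\begin{itemize}
\item Under (L), run one stage with $S=T$, $g_z=0$, $K_z=L_z$ and $w=L/m$.
\item Under (S), start from any $\theta^{(0)}\in\cC$ and run stages $i=1,\dots,\lfloor\log_2(T+1)\rfloor$. Stage $i$ uses $S=2^{i-1}$, $\theta_0=\theta^{(i-1)}$, $g_z=\nabla\cL(\theta^{(i-1)},z)$, $K_z=2\min\{L_z,\beta_z\}$ and $w=\beta/(mT)$, and returns $\theta^{(i)}$.
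\end{itemize}
Both versions use at most $T$ rounds. Let $\widehat\theta$ be the output of the last stage. Since $\|y\|_2\le\|y\|_*$, equation~\eqref{eq:dual} gives
\begin{equation}\label{eq:size}
\|s_t(z)\|_2\le4L_z .
\end{equation}

\subsection{Upper Bound}

Our main result is proved in Appendices~\ref{app:one}--\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let the norm be polyhedral or spectral of size $m$, so that $\kappa=4$ or $\kappa\lesssim\log(2T)$, respectively. Define
\[
\mathcal E_T=\frac{L\kappa\log m}T\quad\text{under {\rm(L)}},\qquad\quad
\mathcal E_T=\frac{\beta\kappa^2\log^2(2mT)}{T^2}\quad\text{under {\rm(S)}} .
\]
With $(\sigma,\tau)$-accurate estimates, the method returns $\widehat\theta\in\cC$ after at most $T$ rounds, and
\[
\E\,\cR(\widehat\theta)-\cR(\theta_*)\lesssim\mathcal E_T+\frac{\Lambda R\sigma}{\sqrt T}+R\tau .
\]
\end{theorem}

\begin{remark}
The method is deterministic given the estimates. Hence, if it is run with $\sigma=\tau$, the bound holds without the expectation on the event that all errors have norm at most $\tau$. Any robust mean estimator can therefore be used, including the geometric median-of-means used in \cite{ML}. With $\sigma=\tau=0$, the theorem bounds the communication rounds of ordinary distributed optimization.
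\end{remark}

\subsection{Private and Heavy-Tailed Estimation}

The next two results are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:stat}
Consider the setting of Theorem~\ref{thm:upper}, and let $\epsilon\in(0,1]$ and $\delta,\zeta\in(0,1)$.
\begin{enumerate}
\item[(a)] In the bounded case, with $n\ge T$ i.i.d.\ observations, a sequentially interactive $\epsilon$-locally private protocol with $T$ rounds achieves
\[
\E\,\cR(\widehat\theta)-\cR(\theta_*)\lesssim\mathcal E_T+\frac{L\Lambda R\sqrt\nu}{\epsilon\sqrt n}.
\]
\item[(b)] In the bounded case, let $P$ be the empirical distribution of any $n$ observations. An $(\epsilon,\delta)$-DP algorithm that uses the data only through $T$ Gaussian-perturbed averages achieves
\[
\E\,\cR(\widehat\theta)-\cR(\theta_*)\lesssim\mathcal E_T+\frac{L\Lambda R\sqrt{\nu\log(2/\delta)}}{n\epsilon}.
\]
\item[(c)] Under only the moment conditions in {\rm(L)} or {\rm(S)}, with $n\ge CT\log(2/\zeta)$ i.i.d.\ observations, a method with $T+1$ rounds achieves, with probability at least $1-\zeta$,
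\[
\cR(\widehat\theta)-\cR(\theta_*)\lesssim\mathcal E_T+L\Lambda R\sqrt{\frac{\log(2/\zeta)}n}.
\]
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:lq}
Let $2\le q\le\infty$, and let the norm be $\ell_q$ on $\R^p$ or Schatten-$q$ on square matrices with $p$ entries. Put $k=\log_2(2p)$. Then Corollary~\ref{cor:stat} holds with the parameters of a spectral norm of size $m\le4pk$, and with $L,\beta$ replaced by $kL,k^2\beta$. In particular, $\mathcal E_T=\widetilde O(L/T)$ under {\rm(L)} and $\mathcal E_T=\widetilde O(\beta/T^2)$ under {\rm(S)}.
\end{corollary}

\begin{remark}
Consider smooth losses on the cube with $L=\beta=1$ and $n\epsilon\ge p$. The private Frank-Wolfe bound of \cite{TTZ}, which is the baseline in \cite{ML}, gives error $\widetilde O((p/n\epsilon)^{2/3})$ after about $(n\epsilon/p)^{2/3}$ rounds. The accelerated version in \cite{ML} does not apply, because the cube is not strongly convex. Corollary~\ref{cor:stat}(b) gives $\widetilde O(p/n\epsilon)$ after $(n\epsilon/p)^{1/2}$ rounds. This error is already attainable by Euclidean methods \cite{BST}. The gain is in rounds, where the Euclidean accelerated bound requires $\sqrt p$ times as many, up to logarithms.
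\end{remark}

\section{The Limits of Acceleration}

We now show that the dependence on $T$ in Theorem~\ref{thm:upper} cannot be improved beyond logarithms, and that some dependence on $m$ is unavoidable. Throughout this section, $\cC$ is the whole unit ball.

\subsection{Lower Bound}

The proof of the following result is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $1\le d\le T$ be integers, let $N\ge1$ and $\ell=\log(2NT)$, and suppose $p\ge CT^3d\ell$. There is a polyhedral norm on $\R^p$ of size at most $2p+e^{Cd\ell}$, equal to $\ell_\infty$ when $d=1$, with the following properties for every $n$.
\begin{enumerate}
\item[(a)] There is a loss satisfying {\rm(L)} with $L_z\equiv1$ such that every $T$-round protocol with information at most $N$ has expected excess risk at least $cd/T$ for some $P$.
\item[(b)] There is a loss satisfying {\rm(S)} with $L_z\equiv\beta_z\equiv1$ such that every such protocol has expected excess risk at least $cd/(T^2\ell)$ for some $P$.
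\end{enumerate}
\end{theorem}

Taking $d=T$ gives a polytope on which the error is bounded below by a constant for Lipschitz losses, and by $c/(T\ell)$ for smooth losses. The case $d=1$ also applies to the operator-norm ball of $p\times p$ matrices, by composing the loss with the map that extracts the diagonal.

\begin{remark}
The theorem covers fully interactive locally private protocols. It also covers a trusted curator who releases $T$ sums of arbitrary statistics of Euclidean norm at most $G$, with Gaussian noise of variance at least $TG^2$ per coordinate. Indeed, each user could add a $1/n$ share of that variance and publish the result. Each message then has KL divergence at most $n/(2T)$ from pure noise, so we may take $N=n^2$.
\end{remark}

\subsection{Minimax Optimality}

Let $\cM_{\rm L}(\cC)$ be the minimax expected excess risk of sequentially interactive, $\epsilon$-locally private, $T$-round protocols with $n\ge2$ users, for the worst loss satisfying (L) with $L_z\equiv1$. Define $\cM_{\rm S}(\cC)$ in the same way under (S) with $L_z\equiv\beta_z\equiv1$. The next result is proved in Appendix~\ref{app:minimax}.

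\begin{corollary}\label{cor:minimax}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\cC=[-1,1]^p$ and $\epsilon\le1$, and suppose $CT^3\log n\le p\le\epsilon\sqrt n$. Then
\[
\frac1T+\frac p{\epsilon\sqrt n}\lesssim\cM_{\rm L}(\cC)\lesssim\frac{\log p}T+\frac p{\epsilon\sqrt n},\qquad
\frac1{T^2\log n}+\frac p{\epsilon\sqrt n}\lesssim\cM_{\rm S}(\cC)\lesssim\frac{\log^2p}{T^2}+\frac p{\epsilon\sqrt n}.
\]
\item[(b)] Let $\epsilon=1$, $p\ge CT^4\log n$, $n\ge p^4T^4$ and $m\ge4p$. With suprema over symmetric polytopes in $\R^p$ having at most $m$ facets,
\begin{align*}
\min\Big\{1,\frac{\log m}{T\log n}\Big\}&\lesssim\sup_\cC\cM_{\rm L}(\cC)\lesssim\min\Big\{1,\frac{\log m}T\Big\},\\
\frac1{\log n}\min\Big\{\frac1T,\frac{\log m}{T^2\log n}\Big\}&\lesssim\sup_\cC\cM_{\rm S}(\cC)\lesssim\min\Big\{\frac1T,\frac{\log^2m}{T^2}\Big\}.
\end{align*}
\end{enumerate}
\end{corollary}

In the regime of part (a), a single protocol attains the optimal statistical error and, up to logarithms, the optimal dependence on the number of rounds.

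\section{Conclusion}

Curvature of the constraint set is not needed to accelerate private and robust estimation. A polyhedral or spectral description of polynomial size suffices, provided each observation reports a metric as well as a slope. Some restriction on the set is necessary, since Frank-Wolfe is optimal up to a logarithm on a suitable polytope.

Several questions remain. For smooth losses, our upper and lower bounds differ by a factor $\log m$, apart from powers of $\log n$. The lower bounds require high dimension. We also have no characterization of the individual norms that permit acceleration. Finally, each observation solves a convex program in $m$ or about $m^2$ variables, and it would be useful to know how accurately this must be done.

\appendix

\section{Proofs of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:link}}\label{app:link}

The diagonal case follows from $(x'^2-x^2)^2\le4(x'-x)^2$ on $[-1,1]$.

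In general, let $k$ be the least positive multiple of $4$ with $2^k\ge3T$, and let $\mathsf C_k$ be the Chebyshev polynomial of the first kind of degree $k$. Its zeros $c_j=\cos\varphi_j$, with $\varphi_j=(2j-1)\pi/(2k)$ for $j\in[k]$, are nonzero and symmetric about $0$. Near zero,
\[
\prod_j(1-u/c_j)=\mathsf C_k(u)=\cos(k\arcsin u)=1-k^2u^2/2+O(u^4),
\]
so
\begin{equation}\label{eq:zeros}
\sum_jc_j^{-1}=0,\qquad\sum_jc_j^{-2}=k^2 .
\end{equation}
Let $r_j(x)=(1-c_jx/2)^{-1}$, which lies in $[2/3,2]$ for $|x|\le1$, and define
\begin{equation}\label{eq:h}
h(x)=\frac1{2k}\sum_jx^2r_j(x)=\frac2k\sum_j\frac{r_j(x)-1}{c_j^2}.
\end{equation}
The second equality uses $x^2r_j=4c_j^{-2}(r_j-1-c_jx/2)$ and \eqref{eq:zeros}. Clearly $0\le h\le1$. Also $|(x^2r_j)'|=|2x-c_jx^2/2|\,r_j^2\le10$, so $h$ is $5$-Lipschitz.

Put $U=X'-X$, $G_j=r_j(X)$ and $G_j'=r_j(X')$. The resolvent identity gives $G_j'-G_j=\frac{c_j}2G_j'UG_j=\frac{c_j}2G_jUG_j'$. Applying it once and twice in \eqref{eq:h}, we obtain
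\[
h(X')-h(X)=\frac1k\sum_j\frac{G_j'UG_j}{c_j},\qquad B_h(X',X)=\frac1{2k}\sum_jG_jUG_j'UG_j .
\]
Fix a unit vector $v$ and let $V=\sum_j\|UG_jv\|_2^2$. Since $G_j'\succeq\frac23I$, we have $V\le3k\,v^TB_h(X',X)v$. Since $\|G_j'\|_{\rm op}\le2$, Cauchy-Schwarz and \eqref{eq:zeros} give $\|(h(X')-h(X))v\|_2\le2\sqrt V$. This proves the first inequality in \eqref{eq:link} with $\kappa=12k$.

For the second, we approximate the constant function by a combination of the $r_j$. Since $\mathsf C_k'(c_j)=(-1)^{j-1}k/\sin\varphi_j$, partial fractions give
\[
\frac1{\mathsf C_k(u)}=\sum_j\frac{(-1)^{j-1}\sin\varphi_j}{k(u-c_j)} .
\]
Subtracting the value at $u=2/x$ from the value at $u=0$ yields
\[
1=\sum_j\frac{(-1)^j\sin\varphi_j}{kc_j}\,r_j(x)+e(x),\qquad e(x)=\frac1{\mathsf C_k(2/x)},\quad e(0)=0 .
\]
For $|x|\le1$ we have $|e(x)|\le1/\mathsf C_k(2)\le2^{-k}$. Evaluate this identity at $X$, multiply on the left by $U$, and apply the result to $v$. By Cauchy-Schwarz, \eqref{eq:zeros} and $\|U\|_{\rm op}\le2$, we get $\|Uv\|_2\le\sqrt V+2\cdot2^{-k}$. Hence
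\[
\|Uv\|_2^2\le6k\,v^TB_h(X',X)v+8\cdot4^{-k}\le\kappa\,v^TB_h(X',X)v+T^{-2},
\]
as required. \qed

\subsection{An Inequality for One Observation}\label{app:one}

We use two facts about positive semidefinite matrices. First, for $W'\succ0$,
\begin{equation}\label{eq:klein}
D(W\|W')\ge\|W^{1/2}-W'^{1/2}\|_F^2 .
\end{equation}
Indeed, expanding both sides in the two eigenbases reduces this to $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, which follows from $\log x\ge2(1-x^{-1/2})$. Second, for symmetric $G$,
\begin{equation}\label{eq:hell}
|\ip{W'-W}G|\le\|W'^{1/2}-W^{1/2}\|_F\big(\|GW'^{1/2}\|_F+\|GW^{1/2}\|_F\big),
\end{equation}
because $\ip{W'-W}G=\tr\big((W'^{1/2}-W^{1/2})\,G\,(W'^{1/2}+W^{1/2})\big)$.

\begin{lemma}\label{lem:one}
Fix $z$ and arbitrary points $\theta_0,\dots,\theta_{S+1}\in\cC$. Define $W_t=W_t(z)$ for $t\le S$ and $\bar\theta$ as in Algorithm~\ref{alg}, and put $y_t=g_z+\cA^*W_t$. Suppose $\cL(\cdot,z)$ has a subgradient $y$ at $\bar\theta$ with $\|y-g_z\|_*\le u\le K_z$. Then
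\begin{align*}
S\big(\cL(\bar\theta,z)-\cL(\theta_{S+1},z)\big)\le{}&\sum_{t=1}^S\Big(\ip{y_t}{\theta_t-\theta_{S+1}}-\ip{\Pi W_t}{D\Psi(\theta_t)[\theta_{t+1}-\theta_t]}\Big)\\
&+\gamma u\log_+(u/w)+2\gamma mw+SK_z/T^2 .
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, there is $W_{S+1}\succeq0$ with $\cA^*W_{S+1}=y-g_z$ and $\tr W_{S+1}\le u$. Set $W_0=wI$, $X_t=\cA\theta_t$, $H_t=h(X_t)$ and $B_t=B_h(X_t,X_{t-1})$. Let $\Delta$ denote a backward difference in $t$, and put $a_t=\|W_t^{1/2}-W_{t-1}^{1/2}\|_F$.

\emph{Step 1: Duality.} Let $\pi_t(W)=\ip W{X_t}-\cL^*(g_z+\cA^*W,z)$. We have $\cL(\bar\theta,z)=\ip y{\bar\theta}-\cL^*(y,z)$, and $\cL(\theta_{S+1},z)\ge\ip{y_t}{\theta_{S+1}}-\cL^*(y_t,z)$ for each $t$. Therefore
\begin{equation}\label{eq:gap}
S\big(\cL(\bar\theta,z)-\cL(\theta_{S+1},z)\big)\le\mathrm{Reg}+\sum_{t=1}^S\ip{y_t}{\theta_t-\theta_{S+1}},\qquad
\mathrm{Reg}:=\sum_{t=1}^S\big(\pi_t(W_{S+1})-\pi_t(W_t)\big).
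\end{equation}

\emph{Step 2: Regret of the weights.} Let $N_t=\Delta X_t+H_{t-1}$. The objective minimized by $W_t$ equals
\[
U_t(W)=-\sum_{i=1}^t\pi_i(W)+\ip W{N_t}+\gamma D(W\|wI).
\]
Its minimizer is positive definite, since $x\log x$ has slope $-\infty$ at $0$ and the other terms are Lipschitz. First-order optimality and \eqref{eq:klein} give
\[
U_t(W_{t+1})\ge U_t(W_t)+\gamma D(W_{t+1}\|W_t)\ge U_t(W_t)+\gamma a_{t+1}^2,\qquad1\le t\le S .
\]
Sum these inequalities, using $U_t=U_{t-1}-\pi_t+\ip\cdot{\Delta N_t}$ for $t\ge2$ and $D(W_1\|wI)\ge a_1^2$. This gives
\begin{equation}\label{eq:reg}
\mathrm{Reg}\le\gamma D(W_{S+1}\|wI)-\gamma\sum_{t=1}^{S+1}a_t^2+\sum_{t=2}^{S+1}\ip{\Delta W_t}{N_{t-1}} .
\end{equation}
We split $N_{t-1}=H_t+(N_{t-1}-H_t)$. Summation by parts and $0\preceq H_t\preceq I$ yield
\begin{equation}\label{eq:parts}
\sum_{t=2}^{S+1}\ip{\Delta W_t}{H_t}=\ip{W_{S+1}}{H_{S+1}}-\ip{W_1}{H_1}-\sum_{t=1}^S\ip{W_t}{\Delta H_{t+1}}\le\tr W_{S+1}-\sum_{t=1}^S\ip{W_t}{\Delta H_{t+1}} .
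\end{equation}

\emph{Step 3: The cross terms.} We have $N_{t-1}-H_t=(\Delta X_{t-1}-\Delta H_{t-1})-\Delta H_t$. Define
\[
e_t=\|\Delta X_t\,W_{t-1}^{1/2}\|_F+\|\Delta H_t\,W_{t-1}^{1/2}\|_F .
\]
Since $\|\Delta X_t\|_{\rm op}\le2$ and $\|\Delta H_t\|_{\rm op}\le1$, we have $e_1^2\le9mw$. For $2\le t\le S+1$, Lemma~\ref{lem:link} gives
\[
e_t^2\le4\kappa\ip{W_{t-1}}{B_t}+2K_z/T^2 .
\]
Apply \eqref{eq:hell}. Use the triangle inequality to move the weight to $W_{t-1}$ in the first line below, and to $W_{t-2}$ in the second:
\begin{align*}
|\ip{\Delta W_t}{\Delta H_t}|&\le a_t(2e_t+a_t),\\
|\ip{\Delta W_t}{\Delta X_{t-1}-\Delta H_{t-1}}|&\le a_t(2e_{t-1}+3a_t+6a_{t-1}).
\end{align*}
Using $2ae\le8\kappa a^2+e^2/(8\kappa)$, $\kappa\ge4$ and $\gamma=20\kappa$, we obtain
\begin{align}
\sum_{t=2}^{S+1}\ip{\Delta W_t}{N_{t-1}-H_t}&\le(16\kappa+10)\sum_{t=1}^{S+1}a_t^2+\frac1{4\kappa}\sum_{t=1}^{S+1}e_t^2\notag\\
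&\le\gamma\sum_{t=1}^{S+1}a_t^2+\sum_{t=1}^S\ip{W_t}{B_{t+1}}+mw+\frac{SK_z}{T^2}.\label{eq:cross}
\end{align}

\emph{Step 4: Conclusion.} Insert \eqref{eq:parts} and \eqref{eq:cross} into \eqref{eq:reg}. The terms $a_t^2$ cancel, and
\[
\ip{W_t}{B_{t+1}-\Delta H_{t+1}}=-\ip{W_t}{Dh(X_t)[\Delta X_{t+1}]}=-\ip{\Pi W_t}{D\Psi(\theta_t)[\theta_{t+1}-\theta_t]} .
\]
The eigenvalues of $W_{S+1}$ are at most $u$, so $D(W_{S+1}\|wI)\le u\log_+(u/w)-\tr W_{S+1}+mw$. Substituting into \eqref{eq:gap} completes the proof.
\end{proof}

\subsection{Analysis of One Stage}

\begin{lemma}\label{lem:stage}
Run Algorithm~\ref{alg} with $(\sigma,\tau)$-accurate estimates. Suppose that the subgradient condition of Lemma~\ref{lem:one} holds for each $z$ with $u=u_z$, which may depend on $\bar\theta$. Then, with $z\sim P$ independent of the run,
\[
\E\,\cR(\bar\theta)-\cR(\theta_*)\le\frac\gamma S\Big(\E\big[u_z\log_+(u_z/w)\big]+2mw\Big)+\frac{\E K_z}{T^2}+\frac{3\Lambda R\sigma}{2\sqrt S}+2R\tau .
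\]
\end{lemma}

\begin{proof}
Set $\theta_{S+1}=\theta_*$ and $\delta_t=\theta_{t+1}-\theta_t$ for $1\le t\le S$. Let $(\bar y_t,\bar M_t)$ be the true mean of $s_t$. Integrating Lemma~\ref{lem:one} over $z$, it remains to bound the expectation of
\[
Z=\sum_{t=1}^S\Big(\ip{\bar y_t}{\theta_t-\theta_*}-\ip{\bar M_t}{D\Psi(\theta_t)[\delta_t]}\Big).
\]
Optimality of $\theta_t$ in the feasible direction $\delta_t$ gives
\[
\sum_{i\le t}\ip{\widehat y_i}{\delta_t}+\ip{\widehat M_t}{D\Psi(\theta_t)[\delta_t]}+\rho\ip{\theta_t}{\delta_t}\ge0 .
\]
Sum over $t$, and define $\delta_0=\theta_1$. Since $\sum_{t=i}^S\delta_t=\theta_*-\theta_i$ for $i\ge1$, we get
\[
\sum_{t=1}^S\Big(\ip{\widehat y_t}{\theta_t-\theta_*}-\ip{\widehat M_t}{D\Psi(\theta_t)[\delta_t]}\Big)\le\rho\sum_{t=1}^S\ip{\theta_t}{\delta_t}=\frac\rho2\Big(\|\theta_*\|_2^2-\sum_{t=0}^S\|\delta_t\|_2^2\Big).
\]
Write $\xi_t=\widehat y_t-\bar y_t$ and $\xi_t'=\widehat M_t-\bar M_t$. The projection does not increase $\|\xi_t'\|_2$, so $\E(\|\xi_t\|_2^2+\|\xi'_t\|_2^2)\le\sigma^2$. The point $\theta_t^-=\theta_t-\delta_{t-1}$ equals $0$ for $t=1$ and $\theta_{t-1}$ otherwise, so it is determined before round $t$. For $\sigma>0$, we obtain
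\begin{align*}
Z&\le\frac{\rho R^2}2-\frac\rho2\sum_{t=0}^S\|\delta_t\|_2^2+\sum_{t=1}^S\Big(\|\xi_t\|_2\|\delta_{t-1}\|_2+\Lambda\|\xi_t'\|_2\|\delta_t\|_2-\ip{\xi_t}{\theta_t^--\theta_*}\Big)\\
&\le\frac{\rho R^2}2+\frac{\Lambda^2}\rho\sum_{t=1}^S\big(\|\xi_t\|_2^2+\|\xi_t'\|_2^2\big)-\sum_{t=1}^S\ip{\xi_t}{\theta_t^--\theta_*} .
\end{align*}
The last sum has expectation at most $2SR\tau$ in absolute value. With $\rho=\Lambda\sigma\sqrt S/R$, this gives $\E Z\le\frac32\Lambda R\sigma\sqrt S+2SR\tau$. If $\sigma=0$, then $Z\le0$ directly.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Under (L), apply Lemma~\ref{lem:stage} with $u_z=L_z$. Since $\log_+(mL_z/L)\le\log m+L_z/L$, we have $\E[u_z\log_+(u_z/w)]\le L(\log m+1)$. As $m\ge2$ and $mw=L$, the claim follows.

Under (S), define
\[
b_z(\theta)=\cL(\theta,z)-\cL(\theta_*,z)-\ip{\nabla\cL(\theta_*,z)}{\theta-\theta_*}.
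\]
This function is nonnegative and $\beta_z$-smooth on $\R^p$. Minimizing its quadratic upper bound at $\theta$ gives
\begin{equation}\label{eq:coco}
\|\nabla\cL(\theta,z)-\nabla\cL(\theta_*,z)\|_*^2\le2\beta_zb_z(\theta).
\end{equation}
Optimality of $\theta_*$ and dominated convergence give $\E_zb_z(\theta)\le\cR(\theta)-\cR(\theta_*)$ for $\theta\in\cC$. Let $F_i=\E\,\cR(\theta^{(i)})-\cR(\theta_*)$ for $i\ge1$, and let $F_0=2\beta$. Since $\cC$ has diameter at most $2$, we have $\E\,b_z(\theta^{(i)})\le F_i$ for all $i\ge0$.

In stage $i$, of length $S_i=2^{i-1}$, take
\[
u_z=\|\nabla\cL(\theta^{(i)},z)-\nabla\cL(\theta^{(i-1)},z)\|_*\le2\min\{L_z,\beta_z\}=K_z .
\]
With $\lambda=\log(2mT)\ge1$, we have $\log_+(u_z/w)\le\lambda+\log_+(\beta_z/\beta)$. Since $\log_+^2x\le x$,
\[
\E\big[\beta_z(\lambda+\log_+(\beta_z/\beta))^2\big]\le2\beta\lambda^2+2\beta\le4\beta\lambda^2 .
\]
The triangle inequality, \eqref{eq:coco} and Cauchy-Schwarz now give
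\[
\E\big[u_z\log_+(u_z/w)\big]\le\sqrt{8\beta}\,\lambda\big(\sqrt{F_i}+\sqrt{F_{i-1}}\big).
\]
Apply Lemma~\ref{lem:stage} conditionally on the earlier stages and average. We obtain $F_i\le A_i(\sqrt{F_i}+\sqrt{F_{i-1}})+r_i$, where
\[
A_i=\frac{\sqrt{8\beta}\,\gamma\lambda}{S_i},\qquad r_i=\frac{2\gamma\beta}{TS_i}+\frac{2\beta}{T^2}+\frac{3\Lambda R\sigma}{2\sqrt{S_i}}+2R\tau .
\]
Using $A\sqrt F\le F/2+A^2/2$ and $A\sqrt F\le F/16+4A^2$, we get
\[
F_i\le\tfrac18F_{i-1}+9A_i^2+2r_i .
\]
The quantity $9A_i^2+2r_i$ grows by a factor of at most $4$ when $i$ decreases by one. Hence the last stage $I$ satisfies $F_I\le8^{-I}F_0+2(9A_I^2+2r_I)$. Since $S_I>T/4$, the theorem follows. \qed

\subsection{Proofs of Corollaries~\ref{cor:stat} and~\ref{cor:lq}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
(a) For $\epsilon\le1$, there is an $(\epsilon,0)$-DP kernel on the Euclidean ball of radius $G$ in $\R^\nu$ whose output is unbiased and has norm at most $CG\sqrt\nu/\epsilon$ \cite{DJW}. In each round, apply it with $G=4L$ to the statistics of $\lfloor n/T\rfloor$ new users, and average. By \eqref{eq:size}, Theorem~\ref{thm:upper} applies with $\tau=0$ and $\sigma^2=CL^2\nu T/(n\epsilon^2)$.

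(b) Given the earlier answers, the empirical mean of $s_t$ has sensitivity at most $8L/n$. Add $N(0,\varsigma^2I_\nu)$ noise in each round. By adaptive composition \cite{BS}, the result is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP with $\varrho=T(8L/n)^2/(2\varsigma^2)$. It suffices to take $\varsigma^2=CL^2T\log(2/\delta)/(n\epsilon)^2$. Then $\tau=0$ and $\sigma^2=\nu\varsigma^2$.

(c) Run $J=\lceil\log_2(2/\zeta)\rceil$ independent copies in parallel on half of the data. Each copy averages $\lfloor n/(2JT)\rfloor$ new observations per round, so we may take $\tau=0$ and $\sigma^2=CL^2JT/n$. By Markov's inequality, with probability at least $1-\zeta/2$, one of the outputs $\widehat\theta_1,\dots,\widehat\theta_J$ has excess risk at most twice its expectation.

In a final round, estimate each $\cR(\widehat\theta_j)-\cR(\widehat\theta_1)$ by the scalar median-of-means \cite{LM} on the other half. The loss differences have variance at most $4L^2$. With probability at least $1-\zeta/2$, all errors are at most $CL\sqrt{\log(2J/\zeta)/n}$. Return the candidate with the smallest estimate.
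\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lq}]
We treat $\ell_q$ as the Schatten norm on diagonal matrices. For tuples $u=(u_j)_{0\le j\le\lfloor\log_2p\rfloor}$, define
\[
\|u\|'=\max_j\max\big\{2^{j/q}\|u_j\|_{\rm op},\ 2^{j/q-j/2}\|u_j\|_F\big\},\qquad\Sigma u=\sum_ju_j .
\]
The Frobenius norm is the operator norm of a column with $p$ entries. Placing all blocks along a diagonal shows that $\|\cdot\|'$ is spectral of size at most $4pk$.

We have $\|u_j\|_q\le\|u_j\|_{\rm op}^{1-2/q}\|u_j\|_F^{2/q}\le\|u\|'$, so $\|\Sigma u\|_q\le k\|u\|'$. Conversely, if $\|\theta\|_q\le1$, its $i$th largest singular value is at most $i^{-1/q}$. Grouping the singular values with $2^j\le i<2^{j+1}$ into $u_j$ gives $\theta=\Sigma u$ with $\|u\|'\le1$.

Thus $\Sigma$ maps $\cC'=\{u:\|u\|'\le1,\ \Sigma u\in\cC\}$ onto $\cC$. The loss $\cL(\Sigma u,z)$ satisfies (L) or (S) on $\cC'$ with constants $kL_z$ and $k^2\beta_z$. Apply Corollary~\ref{cor:stat} to it and return the image of the output under $\Sigma$.
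\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Set
\[
k=\Big\lceil\frac{T+1}d\Big\rceil,\qquad J=kd,\qquad b=\lceil4096J^6N\rceil,\qquad\chi=\frac1{16J}.
\]
Then $T+1\le J\le2T$ and $\log b\lesssim\ell$. By adding empty rounds, we may assume that the protocol has $J-1$ rounds.

\paragraph{The pointers.}
For a word $w\in[b]^J$, its \emph{node} at layer $t\ge1$ is
\[
v_t(w)=(t;w_{\max\{1,t-d+1\}},\dots,w_t),
\]
and $v_0(w)$ is a common root. Each layer has at most $b^d$ nodes. The node $v_t(w)$ is determined by $v_{t-1}(w)$ and $w_t$, and the $b$ choices of $w_t$ give distinct \emph{children} of $v_{t-1}(w)$.

Give every node $v$ in layers $0,\dots,J-1$ an independent uniform pointer $\pi(v)\in[b]$. The pointers in layer $t-1$ belong to party $t\bmod2$. Write $\pi^o$ for the pointers of party $o\in\{0,1\}$, and let
\[
\Omega_o=\{w\in[b]^J:\ w_t=\pi(v_{t-1}(w))\text{ for all }t\equiv o\!\!\pmod2\}.
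\]
The set $\Omega_o$ depends only on $\pi^o$. The two sets have a unique common word $w^*$.

\paragraph{The polytope.}
Let $p_0=\lceil5\chi^{-2}d\log b\rceil$. By Hoeffding's inequality and a union bound, we can assign vectors $u_v\in\{\pm1\}^{p_0}$ to the nodes so that $|\ip{u_v}{u_{v'}}|\le\chi p_0$ for distinct nodes in the same layer. Our assumption gives $p\ge Jp_0$. Let $\theta[1],\dots,\theta[J]$ be disjoint blocks of $p_0$ coordinates of $\theta$. Put $x_v(\theta)=\ip{u_v}{\theta[t]}/p_0$ for $v$ in layer $t\ge1$, and put $x_v\equiv1$ at the root.

For $o\in\{0,1\}$, $i\in[k]$ and $w\in[b]^J$, define the affine function
\[
A_{o,i,w}(\theta)=\sum_{\substack{(i-1)d<t\le id\\ t\equiv o\ (\mathrm{mod}\ 2)}}\big(x_{v_{t-1}(w)}(\theta)-x_{v_t(w)}(\theta)\big).
\]
It depends on at most $2d$ letters of $w$. Hence there are at most $M=kb^{2d}$ distinct functions for each $o$, and $\log M\lesssim d\ell$. Define
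\[
\|\theta\|=\max\Big\{\|\theta\|_\infty,\ \tfrac13\max_{o,i,w}|A_{o,i,w}(\theta)-A_{o,i,w}(0)|\Big\}.
\]
This norm does not depend on the pointers and has size at most $2p+4M$. When $d=1$, the second term is at most $\frac23\|\theta\|_\infty$, so the norm is $\ell_\infty$.

\paragraph{The losses.}
An observation is a pair $(o,\pi^o)$, with the convex, $3$-Lipschitz loss
\[
f_o(\theta)=\max_{i\in[k],\ w\in\Omega_o}A_{o,i,w}(\theta).
\]
Let $P$ give mass $1/2$ to each party, so that $\cR=(f_0+f_1)/2$. Averaging over $i$ at $w=w^*$ and telescoping gives
\begin{equation}\label{eq:tele}
\cR(\theta)\ge\frac{1-x_{v_J(w^*)}(\theta)}{2k}\qquad\text{for all }\theta .
\end{equation}

Let $\theta^\circ$ have blocks $\theta^\circ[t]=u_{v_t(w^*)}$ and zeros elsewhere. We claim that
\begin{equation}\label{eq:planted}
\|\theta^\circ\|\le1\qquad\text{and}\qquad\cR(\theta^\circ)\le\frac1{8k}.
\end{equation}
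Fix $w$ and let $\iota_t=\mathbf 1\{v_t(w)=v_t(w^*)\}$. Then $|x_{v_t(w)}(\theta^\circ)-\iota_t|\le\chi$. Consequently, $A_{o,i,w}(\theta^\circ)$ is within $2d\chi=1/(8k)$ of the corresponding sum of the differences $\iota_{t-1}-\iota_t$.

A disagreement $w_s\ne w^*_s$ forces $\iota_t=0$ for $s\le t\le s+d-1$, and every zero arises in this way. Two ones separated by a zero are therefore at distance at least $d+1$. So, among the indices $(i-1)d\le t\le id$, the ones form an interval. The differences contain at most one $+1$ and at most one $-1$, whence $|A_{o,i,w}(\theta^\circ)|\le2$. Since $A_{o,i,w}(0)\in\{0,1\}$, we get $\|\theta^\circ\|\le1$.

If $w\in\Omega_o$ and $t\equiv o\pmod2$, then $\iota_{t-1}=1$ implies $w_t=w_t^*$, and hence $\iota_t=1$. Every difference in the sum is then nonpositive, so $f_o(\theta^\circ)\le1/(8k)$. This proves \eqref{eq:planted}.

\paragraph{The last letter is unpredictable.}
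This step follows \cite{NW}. Condition on the party of every user, which is independent of $\pi$. The dataset is then a function of $\pi$, so $I(\pi;\cT_{J-1})\le N$. For $0\le t\le J-1$, define
\[
\mathcal F_t=(\cT_t,w_1^*,\dots,w_t^*),\qquad\eta_t=\E\,\mathrm{TV}\big(\mathrm{law}(w^*_{t+1}\mid\mathcal F_t),\ \mathrm{Unif}[b]\big).
\]
We have $\eta_0=0$. Let $Y_t^o$ be the messages sent in round $t$ by the users of party $o$.

Given $\mathcal F_{t-1}$, the pairs $(\pi^0,Y_t^0)$ and $(\pi^1,Y_t^1)$ are independent. This follows by induction. If $\pi^0$ and $\pi^1$ are independent given $\mathcal F_{t-1}$, so are the pairs, by the definition of a protocol. Given $\mathcal F_{t-1}$, each of $Y_t^0$, $Y_t^1$ and $w_t^*$ is a function of one pair. Conditioning on them therefore keeps $\pi^0$ and $\pi^1$ independent.

Fix $t\ge1$ and let $o=(t+1)\bmod2$, so that $w_t^*$ is determined by the other party. Put $\mathcal G=(\mathcal F_{t-1},Y_t^o)$. The independence just proved gives
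\[
\mathrm{law}(\pi^o\mid\mathcal F_t)=\mathrm{law}(\pi^o\mid\mathcal G),\qquad\mathrm{law}(w_t^*\mid\mathcal G)=\mathrm{law}(w_t^*\mid\mathcal F_{t-1}).
\]
For $j\in[b]$, consider the pointer at the $j$th child of $v_{t-1}(w^*)$. Let $\alpha_j\in[0,1]$ be the total variation distance between its law given $\mathcal G$ and the uniform law. The two identities imply
\[
\eta_t=\E\,\alpha_{w_t^*}\le\eta_{t-1}+\frac1b\sum_{j=1}^b\E\,\alpha_j .
\]
The children are distinct and determined by $\mathcal G$, and the prior on $\pi^o$ is a product measure. Pinsker's inequality and superadditivity of the KL divergence from a product measure give
\[
2\sum_j\E\,\alpha_j^2\le I(\pi^o;\mathcal G)\le N+J\log b .
\]
By Cauchy-Schwarz, $\log b\le\sqrt b$ and the choice of $b$,
\[
\eta_{J-1}\le J\sqrt{\frac{N+J\log b}{2b}}\le\frac18 .
\]

\paragraph{Conclusion.}
The output $\widehat\theta$ is determined by $\mathcal F_{J-1}$ and satisfies $\|\widehat\theta\|_\infty\le1$. Let $v$ range over the children of $v_{J-1}(w^*)$. Then $|x_v(\widehat\theta)|\le1$, and
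\[
\frac1b\sum_vx_v(\widehat\theta)\le\frac1{\sqrt{p_0}}\Big\|\frac1b\sum_vu_v\Big\|_2\le\sqrt{\frac1b+\chi}\le\frac14 .
\]
Hence $\E\,x_{v_J(w^*)}(\widehat\theta)\le\frac14+2\eta_{J-1}\le\frac12$. By \eqref{eq:tele} and \eqref{eq:planted},
\begin{equation}\label{eq:final}
\E\big[\cR(\widehat\theta)-\cR(\theta^\circ)\big]\ge\frac1{4k}-\frac1{8k}=\frac1{8k}.
\end{equation}
Average over the parties of the users. Some fixed $\pi$ then attains this bound. Dividing the loss by $3$ and using $k\le2T/d$ proves (a).

For (b), let $\mu=1/(16k\log M)$ and replace $f_o$ by $f_o^\mu=\mu\log\sum_Ae^{A/\mu}$, where the sum runs over the distinct functions in the maximum defining $f_o$. Then $f_o\le f_o^\mu\le f_o+1/(16k)$. By \eqref{eq:final}, the expected excess risk for this loss is at least $1/(16k)$.

The function $f_o^\mu$ is convex and $3$-Lipschitz. Its second derivative in a direction $u$ is $1/\mu$ times a variance of the numbers $A(u)-A(0)$, so it is at most $9\|u\|^2/\mu$. Thus $\frac\mu9f_o^\mu$ satisfies (S) with $L_z=\beta_z=1$. Its expected excess risk is at least
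\[
\frac\mu9\cdot\frac1{16k}\gtrsim\frac1{k^2\log M}\gtrsim\frac d{T^2\ell},
\]
which proves (b). \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{app:minimax}

In both parts, $T\le p\le n$ and we may take $N=n$, so $\ell\lesssim\log n$.

(a) The upper bounds follow from Corollary~\ref{cor:stat}(a), and the terms involving $T$ in the lower bounds follow from Theorem~\ref{thm:lower} with $d=1$. The remaining term follows from a standard Assouad argument, as in \cite{DJW}.

Take $\cL(\theta,z)=\ip z\theta$, which satisfies both assumptions. For $v\in\{\pm1\}^p$, let $P_v(\pm e_j)=(1\pm\alpha v_j)/(2p)$, where $\alpha=p/(4\epsilon\sqrt n)$. The excess risk is $\frac\alpha p\sum_j(1+v_j\widehat\theta_j)$. If $v$ and $v'$ differ only in coordinate $j$, an $(\epsilon,0)$-DP kernel $Q$ satisfies
\[
|QP_v-QP_{v'}|=\frac\alpha p\,|Q(\cdot\mid e_j)-Q(\cdot\mid-e_j)|\le\frac{\alpha(e^\epsilon-1)}p\,QP_{v'} .
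\]
Bound KL divergence by $\chi^2$ divergence and use the chain rule over the users. The two transcripts have KL divergence at most $n\alpha^2(e^\epsilon-1)^2/p^2\le3/16$, so their total variation distance is at most $1/2$. For uniform $v$, it follows that $\E(1+v_j\widehat\theta_j)\ge1/2$. The expected excess risk is therefore at least $\alpha/2$.

(b) Apply Theorem~\ref{thm:lower} with the largest $d\le T$ for which $e^{Cd\ell}\le m/2$, or with the cube if no such $d$ exists. The polytope has at most $m$ facets and $d\gtrsim\min\{T,\log m/\log n\}$. This gives the lower bounds.

For the upper bounds, the statistical term in Corollary~\ref{cor:stat}(a) is $O(p^2/\sqrt n)=O(T^{-2})$, and the excess risk never exceeds $2$. It remains to obtain $O(1/T)$ under (S). Run Frank-Wolfe with step sizes $2/(t+2)$ and locally private gradient estimates from $\lfloor n/T\rfloor$ new users per round. In John's coordinates, the errors satisfy
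\[
\E\|\xi_t\|_*\le\sqrt p\,\E\|\xi_t\|_2\lesssim p\sqrt{T/n}\le1/T .
\]
The expected excess risks obey the usual recursion \cite{Jaggi},
\[
F_{t+1}\le\frac t{t+2}F_t+\frac{4\,\E\|\xi_t\|_*}{t+2}+\frac8{(t+2)^2},
\]
which gives $F_T\lesssim1/T$. \qed

\begin{thebibliography}{99}
\small

\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NeurIPS}, 2015.

\bibitem{BST} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.

\bibitem{BS} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem{DF} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In \emph{STOC}, 2020.

\bibitem{DG} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{Journal of Machine Learning Research}, 21, 2020.

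\bibitem{DJW} J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright. Minimax optimal procedures for locally private estimation. \emph{Journal of the American Statistical Association}, 113(521):182--201, 2018.

\bibitem{FGV} V.~Feldman, C.~Guzm\'an, and S.~Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. arXiv:1512.09170.

\bibitem{GLLST} S.~Gopi, Y.~T. Lee, D.~Liu, R.~Shen, and K.~Tian. Private convex optimization in general norms. arXiv:2207.08347.

\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31(1):1--14, 2015.

\bibitem{Jaggi} M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem{JT} A.~Jambulapati and K.~Tian. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. In \emph{NeurIPS}, 2023.

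\bibitem{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NeurIPS}, 2013.

\bibitem{JMR} M.~Joseph, J.~Mao, and A.~Roth. Exponential separations in local differential privacy. In \emph{SODA}, 2020.

\bibitem{LM} G.~Lugosi and S.~Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. \emph{Foundations of Computational Mathematics}, 19(5):1145--1190, 2019.

\bibitem{ML} L.~Marchis and P.-L. Loh. On the benefits of accelerated optimization in robust and private estimation. arXiv:2506.03044, 2025.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nes} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103(1):127--152, 2005.

\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22(1):211--219, 1993.

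\bibitem{Pok} S.~Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026.

\bibitem{PSBR} A.~Prasad, A.~S. Suggala, S.~Balakrishnan, and P.~Ravikumar. Robust estimation via robust gradient estimation. \emph{Journal of the Royal Statistical Society, Series B}, 82(3):601--627, 2020.

\bibitem{RS} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. In \emph{NeurIPS}, 2013.

\bibitem{SBBLM} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for non-smooth distributed optimization in networks. In \emph{NeurIPS}, 2018.

\bibitem{Sherman} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.

\bibitem{STU} A.~Smith, A.~Thakurta, and J.~Upadhyay. Is interaction necessary for distributed private learning? In \emph{IEEE Symposium on Security and Privacy}, 2017.

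\bibitem{TTZ} K.~Talwar, A.~Thakurta, and L.~Zhang. Nearly optimal private Lasso. In \emph{NeurIPS}, 2015. See also arXiv:1411.5417.

\end{thebibliography}

\end{document}
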